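# Trust-Region Stochastic SQP with Random Models: Sharp Convergence Conditions for Unbounded Merit Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study TR-SQP-STORM, the trust-region sequential quadratic programming (SQP) method of Fang, Na, and Kolar for minimizing a stochastic objective under deterministic equality constraints. Its convergence theory assumes that the merit parameter stabilizes and that the Hessian approximations are uniformly bounded. We remove both assumptions without changing the algorithm. The KKT residual converges to zero almost surely if the gradient errors and Hessian approximations are uniformly integrable and the gradient estimate is accurate with probability above $\gamma/(\gamma+1)$, where $\gamma$ is the radius update factor. The errors may be biased and may have no moment of order above one, and the merit parameter may diverge. We also obtain non-asymptotic rates. Two counterexamples show that the conditions are sharp: a bounded first moment cannot replace uniform integrability, and the threshold $\gamma/(\gamma+1)$ cannot be lowered, even for errors with Gaussian tails.

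## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

in which $c:\mathbb R^d\to\mathbb R^m$ and its Jacobian can be evaluated exactly, while $f$ and $\nabla f$ can only be estimated. Such problems arise in control, simulation, and constrained learning.

Stochastic SQP methods for (1) go back to [3]. In the *random model setup* [1, 5, 14], the estimates are accurate with a fixed probability, and a merit function decides whether a step is accepted. Fang, Na, and Kolar [9] designed the trust-region method TR-SQP-STORM in this setup and proved that its KKT residual tends to zero almost surely. They assume that the merit parameter is eventually constant and below a deterministic bound, which they verify for uniformly bounded gradient errors. However, one outlier can raise the merit parameter permanently, so unbounded errors can drive it to infinity.

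Later work retains this restriction. A bounded merit parameter is assumed in the second-order theory of [10], in the $O(\epsilon^{-2})$ complexity bounds of [4, 8], and in the interior-point extension [7]. The work [11] proves boundedness, using sub-exponential noise and a sampling rule under which only finitely many estimates are inaccurate. The work [16] obtains almost sure convergence for unbiased gradients with a moment of order above one, but its method prescribes the radii and has no acceptance test. For a line-search method, [2] leaves open the case in which unbounded gradient estimates make the merit parameter degenerate. To our knowledge, no existing result gives convergence of the KKT residual of a random-model SQP method along runs with a divergent merit parameter.

We prove such a result for TR-SQP-STORM. It improves on the above literature in three respects.

First, we assume nothing about the merit parameter. The gradient errors and the Hessian approximations need only be conditionally uniformly integrable. This covers Gaussian gradient errors and single-sample Gaussian Hessian estimates, which are used in the experiments of [9] but lie outside its theory. Our probability thresholds involve only parameters chosen by the user.

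Second, we obtain rates without conditioning on any event. With bounded moments of order $q>1$, the expected KKT residual averaged over $K$ iterations is $O(K^{-(q-1)/(2q)})$. The averaged feasibility residual is $O(K^{-1/(1+a)})$ for every $a>0$, under uniform integrability alone.

Third, the conditions are sharp. With only a bounded first moment, the method can fail almost surely on a linear objective over a circle. Moreover, the probability threshold $1/2$ of [9] is no longer sufficient when the merit parameter is unbounded. The correct threshold for the gradient estimates is $\gamma/(\gamma+1)$.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. A subscript $k$ denotes evaluation at $x_k$, and a bar marks an estimate. The constraint Jacobian is $G_k$, and $P_k$ is the orthogonal projector onto $\ker G_k$. With least-squares multipliers, the true and estimated KKT vectors are $\nabla\mathcal L_k=(P_k\nabla f_k,c_k)$ and $\bar\nabla\mathcal L_k=(P_k\bar g_k,c_k)$. The $\sigma$-algebra $\mathcal F_{k-1}$ contains the history before iteration $k$, and $\mathbb E_k,\mathbb P_k$ are conditional on it. The $\sigma$-algebra $\mathcal F_{k-1/2}$ also contains the model and the trial step of iteration $k$.

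## 2. Adaptive Relaxation Technique

We recall the step computation of [9]. Given a radius $\Delta_k$, a gradient estimate $\bar g_k$, and a symmetric matrix $B_k$, set

$$\breve\Delta_k=\frac{\|c_k\|}{\|\bar\nabla\mathcal L_k\|}\Delta_k,\qquad \tilde\Delta_k=\frac{\|P_k\bar g_k\|}{\|\bar\nabla\mathcal L_k\|}\Delta_k.\tag{2}$$

The trial step is $\Delta x_k=w_k+t_k$. Its normal part is $w_k=\bar\gamma_kv_k$, where $v_k=-G_k^T[G_kG_k^T]^{-1}c_k$ and $\bar\gamma_k=\min\{\breve\Delta_k/\|v_k\|,1\}$, with $\bar\gamma_k=1$ if $c_k=0$. Its tangential part $t_k$ is feasible for

$$\min_{t\in\ker G_k}\ q_k(t)=\bar g_k^Tt+\tfrac12t^TB_kt\qquad\text{s.t.}\quad\|t\|\le\tilde\Delta_k,\tag{3}$$

and attains a fraction $\kappa_{fcd}\in(0,1]$ of the Cauchy decrease. If $\bar\nabla\mathcal L_k=0$, we take $\Delta x_k=0$, keep the merit parameter, and count the iteration as unsuccessful.

## 3. TR-SQP-STORM with an Unbounded Merit Parameter

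Fix $\eta,p_g,p_f\in(0,1)$, $\gamma,\rho>1$, $\kappa_g,\Delta_{\max}>0$, and $\kappa_f=\kappa_{fcd}\eta^3/16$. The method starts from deterministic $x_0$, $\Delta_0\in(0,\Delta_{\max}]$, and $\epsilon_0,\mu_{-1}>0$. Iteration $k$ has four steps.

**Step 1.** Draw $\bar g_k$ such that $\mathcal A_k=\{\|\bar g_k-\nabla f_k\|\le\kappa_g\Delta_k\}$ satisfies $\mathbb P_k(\mathcal A_k)\ge p_g$.

**Step 2.** Choose $B_k$ and compute $\Delta x_k$. Let $\mu_k$ be the first of $\mu_{k-1},\rho\mu_{k-1},\rho^2\mu_{k-1},\dots$ for which

$$\mathrm{Pred}_k\le-\frac{\kappa_{fcd}}2\|P_k\bar g_k\|\min\Big\{\tilde\Delta_k,\frac{\|P_k\bar g_k\|}{\|B_k\|}\Big\}-\frac{\kappa_{fcd}}2\|c_k\|\min\Big\{\breve\Delta_k,\frac{\|c_k\|}{\|G_k\|}\Big\},\tag{4}$$

where $\mathrm{Pred}_k=q_k(\Delta x_k)+\mu_k(\|c_k+G_k\Delta x_k\|-\|c_k\|)$. The first minimum is $\tilde\Delta_k$ if $B_k=0$.

**Step 3.** Draw estimates $\bar f_k,\bar f_{s_k}$ of $f$ at $x_k$ and $x_{s_k}=x_k+\Delta x_k$. Given $\mathcal F_{k-1/2}$, each error has second moment at most $\epsilon_k^2$, and the event $\mathcal B_k$ that both errors are at most $\kappa_f\Delta_k^2$ in absolute value has probability at least $p_f$. Set $\mathrm{Ared}_k=\bar f_{s_k}-\bar f_k+\mu_k(\|c(x_{s_k})\|-\|c_k\|)$.

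**Step 4.** The iteration is *successful* if

$$\mathrm{Ared}_k\le\eta\,\mathrm{Pred}_k\qquad\text{and}\qquad\|\bar\nabla\mathcal L_k\|\ge\eta\max\{\|B_k\|,\|G_k\|,1\}\Delta_k.\tag{5}$$

In that case, $x_{k+1}=x_{s_k}$ and $\Delta_{k+1}=\min\{\gamma\Delta_k,\Delta_{\max}\}$. Otherwise, $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$. Set $\epsilon_{k+1}=\gamma\epsilon_k$ if the iteration is successful and $-\mathrm{Pred}_k\ge\epsilon_k$, and $\epsilon_{k+1}=\epsilon_k/\gamma$ otherwise.

This is the algorithm of [9], with the merit update and the moment condition stated in the form used in its proofs. We make two assumptions.

**Assumption 1** *An open convex set $\Omega$ contains all $x_k$ and $x_{s_k}$. On $\Omega$, $f$ is bounded below, and $f$ and $c$ have Lipschitz continuous first derivatives. There are positive deterministic constants such that $\|c_k\|\le\kappa_c$, $\|\nabla f_k\|\le\kappa_{\nabla f}$, and $\kappa_{1,G}I\preceq G_kG_k^T\preceq\kappa_{2,G}I$ for all $k$.*

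**Assumption 2 (Uniform integrability)** *Let $Z_k=\|\bar g_k-\nabla f_k\|+\|B_k\|$. There is a deterministic nonincreasing function $\delta:[0,\infty)\to[0,\infty)$ with $\lim_{t\to\infty}\delta(t)=0$ such that $\mathbb E_k[Z_k\mathbf 1_{\{Z_k>t\}}]\le\delta(t)$ for all $k$ and $t$.*

Assumption 1 is that of [9] without the bound on $B_k$. Assumption 2 holds if $\mathbb E_k[\phi(Z_k)]$ is uniformly bounded for some nonnegative $\phi$ with $\phi(t)/t\to\infty$, for example $\phi(t)=t\log(1+t)$.

**Theorem 3** *Suppose that Assumption 1 holds and*

$$p_f\ge1-\frac{\eta^2}{9(\gamma+1)^2}.\tag{6}$$

*(a) If Assumption 2 holds, $p_gp_f>1/2$, and $p_g>\gamma/(\gamma+1)$, then $\lim_{k\to\infty}\|\nabla\mathcal L_k\|=0$ almost surely. Moreover, for every $a>0$,*

$$\mathbb E\sum_{k=0}^\infty\Big(\frac{\|\nabla\mathcal L_k\|^2}{\mu_{k-1}}+\|c_k\|^{1+a}\Big)<\infty,\tag{7}$$

*and there is a constant $C$ such that, for all $K\ge1$,*

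$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L_k\|\le C\inf_{t\ge1}\sqrt{t/K+\delta(t)}.\tag{8}$$

*(b) If $p_gp_f\ge1/2$, then, without Assumption 2, $\|\nabla\mathcal L_k\|\to0$ almost surely on the event $\{\sup_k(\mu_k+\|B_k\|)<\infty\}$.*

Part (a) is the main result. The bound (8) is $O(K^{-1/2})$ for bounded $Z_k$, $O(K^{-1/2}\log^{1/4}K)$ for Gaussian tails, and $O(K^{-(q-1)/(2q)})$ for bounded $q$-th moments.

Part (b) is included so that Theorem 3 contains the theorem of [9]. With the constant $\Upsilon_2=\kappa_{fcd}\eta^3/4$ of that paper, its condition on $p_f$ forces $1-p_f\le\eta^3(\gamma-1)/(16\gamma^3)$. This implies (6), because $(\gamma-1)(\gamma+1)^2\le32\gamma^3/27$.

The proof is given in Appendix A. The difficulty is that an increase of the merit parameter adds $(\mu_k-\mu_{k-1})\|c_k\|$ to the merit function, and later steps can spend this amount on increasing $f$. Our main tool is the potential

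$$\Phi_k=f_k+\mu_*\|c_k\|+\min\big\{Y_k,\ Y_k^{1-a}(\Gamma\nu_kQ_k^2)^a\big\}+\kappa_XQ_k\Delta_k,\tag{9}$$

where $\nu_k=\mu_{k-1}-\mu_*$, $Y_k=\nu_k\|c_k\|+b\epsilon_k$, and $Q_k=\|\nabla\mathcal L_k\|+\Lambda\Delta_k$, with constants chosen in the analysis. The minimum discounts $Y_k$ when the residual and the radius are too small for it to be spent. Once $\mu_{k-1}$ is large, the decrease of $\Phi_k$, together with that of an auxiliary potential for small radii, outweighs the expected effect of further merit updates.

## 4. Counterexamples

We now show that the two main hypotheses of Theorem 3(a) are needed. The constructions are in Appendix B.

**Theorem 4** *Fix any $\eta,\gamma,\rho,\kappa_{fcd},\kappa_g$, and let $\Delta_{\max}=1$. Each statement below holds for some problem satisfying Assumption 1, some initialization, and some gradient estimates satisfying Step 1. In both, function values are exact, $B_k=0$, and (3) is solved exactly.*

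*(a) If $p_g<1-1/(2\gamma)$, then $\mathbb E_k[Z_k]$ can be bounded by a deterministic constant while $\mathbb P(\|\nabla\mathcal L_k\|\to0)=0$. The objective is linear and the feasible set is the unit circle.*

*(b) If $p_g<\gamma/(\gamma+1)$, then one can have $Z_k\le C+|N_k|$, with $N_k$ standard normal and independent of $\mathcal F_{k-1}$, while $\mathbb P(\|\nabla\mathcal L_k\|\to0)<1$.*

Since $1-1/(2\gamma)>\gamma/(\gamma+1)$, part (a) includes cases that satisfy every hypothesis of Theorem 3(a) except $\delta(t)\to0$. Since $\gamma/(\gamma+1)>1/2$, part (b) shows that the theorem of [9] becomes false if its merit parameter assumption is deleted, even under Gaussian tails. The estimates in both examples are biased, as the random model setup allows.

## 5. Conclusion

TR-SQP-STORM converges almost surely without a stable merit parameter or bounded Hessian approximations. Uniform integrability suffices while a bounded first moment does not, and the accuracy threshold for the gradient estimates is $\gamma/(\gamma+1)$. We have not settled the boundary case $p_g=\gamma/(\gamma+1)$, and we do not claim that (8) is optimal for heavy tails.

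## References

[1] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM Journal on Optimization*, 24(3):1238–1264, 2014.

[2] A. S. Berahas, F. E. Curtis, M. J. O'Neill, and D. P. Robinson. A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians. *arXiv:2106.13015*, 2021.

[3] A. S. Berahas, F. E. Curtis, D. P. Robinson, and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM Journal on Optimization*, 31(2):1352–1379, 2021.

[4] A. S. Berahas, M. Xie, and B. Zhou. A sequential quadratic programming method with high probability complexity bounds for nonlinear equality constrained stochastic optimization. *arXiv:2301.00477*, 2023.

[5] R. Chen, M. Menickelly, and K. Scheinberg. Stochastic optimization using a trust-region method and random models. *Mathematical Programming*, 169(2):447–487, 2018.

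[6] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[7] Y. Fang, J. Kim, S. Na, J. Demmel, and J. Lavaei. A trust-region interior-point stochastic sequential quadratic programming method. *arXiv:2603.10230*, 2026.

[8] Y. Fang, J. Lavaei, and S. Na. High probability complexity bounds of trust-region stochastic sequential quadratic programming with heavy-tailed noise. *arXiv:2503.19091*, 2025.

[9] Y. Fang, S. Na, and M. Kolar. Trust-region sequential quadratic programming for stochastic optimization with random models: First-order stationarity. Workshop paper, 2022.

[10] Y. Fang, S. Na, M. W. Mahoney, and M. Kolar. Trust-region sequential quadratic programming for stochastic optimization with random models. *arXiv:2409.15734*, 2024.

[11] N. Felice, S. Shashaani, and L. Roberts. Adaptive sampling trust region optimization for derivative-free stochastic functions and deterministic equality constraints. *arXiv:2608.15894*, 2026.

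[12] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

[13] B. Jin, K. Scheinberg, and M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. *Mathematical Programming*, 2025.

[14] S. Na, M. Anitescu, and M. Kolar. An adaptive stochastic sequential quadratic programming with differentiable exact augmented Lagrangians. *Mathematical Programming*, 2022.

[15] C. Paquette and K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM Journal on Optimization*, 30(1):349–376, 2020.

[16] H. Wang, Y. Fang, and S. Na. TR-SSQP: A trust-region method for constrained stochastic optimization under heavy-tailed noise. *arXiv:2609.30732*, 2026.

## Appendix A. Proofs

### A.1. Fundamental lemmas

Assumption 1 and (6) hold throughout this appendix, and we shift $f$ so that $f\ge0$ on $\Omega$. Let $\mathcal S_k$ be the event that iteration $k$ is successful, and write

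$$r_k=\|\nabla\mathcal L_k\|,\quad \bar r_k=\|\bar\nabla\mathcal L_k\|,\quad h_k=\|c_k\|,\quad n_k=\bar\gamma_kh_k,\quad D_k=-\mathrm{Pred}_k\mathbf 1_{\mathcal S_k}.$$

Thus $\|c_k+G_k\Delta x_k\|=h_k-n_k$. The letters $C$ and $\kappa$ denote positive deterministic constants that may change between lines. In this subsection they do not depend on $k$ or on the parameters $a,\Gamma,M$ of Lemma 9.

We use Lévy's conditional Borel–Cantelli lemma in the following form [12]. If $V_k\in[0,C]$ is $\mathcal F_k$-measurable, then almost surely $\sum V_k$ and $\sum\mathbb E_k[V_k]$ either both converge, or both diverge with the ratio of their partial sums tending to one.

**Lemma 5** *There are constants $L_r,C_0$ such that the following hold.*

*(i) $\|\Delta x_k\|\le\Delta_k$, $\|w_k\|\le n_k/\sqrt{\kappa_{1,G}}$, and $n_k\ge h_k\min\{1,\sqrt{\kappa_{1,G}}\Delta_k/\bar r_k\}$.*

*(ii) $h_{k+1}\le h_k+(C\Delta_k^2-n_k)\mathbf 1_{\mathcal S_k}$ and $|r_{k+1}-r_k|\le L_r\Delta_k\mathbf 1_{\mathcal S_k}$.*

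*(iii) On $\mathcal A_k\cap\mathcal B_k$, $\mathrm{Ared}_k-\mathrm{Pred}_k\le C(1+\mu_k+\|B_k\|)\Delta_k^2$.*

*(iv) If the second test in (5) holds, then $-\mathrm{Pred}_k\ge\frac12\kappa_{fcd}\eta\,\bar r_k\Delta_k\ge\frac12\kappa_{fcd}\eta^2\Delta_k^2$.*

*(v) $|\mathrm{Pred}_k-q_k(t_k)+\mu_kn_k|\le C_0(1+Z_k)n_k$. If $\mu_k>\mu_{k-1}$, then $\mu_{k-1}\le\mu_k/\rho<C_0(1+Z_k)$.*

**Proof** Part (i) follows from (2), $w_k\perp t_k$, and $\|v_k\|\le h_k/\sqrt{\kappa_{1,G}}$. Taylor's theorem gives (iii) and the first bound in (ii). By the resolvent identity, $G\mapsto G^T[GG^T]^{-1}G$ is Lipschitz on the matrices allowed by Assumption 1, which gives the second bound in (ii).

Under the second test in (5), the minima in (4) are at least $\eta\tilde\Delta_k$ and $\eta\breve\Delta_k$. Since $\|P_k\bar g_k\|\tilde\Delta_k+h_k\breve\Delta_k=\bar r_k\Delta_k$, part (iv) follows.

For any trial value $\mu$ of the merit parameter,

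$$|\mathrm{Pred}_k-q_k(t_k)+\mu n_k|=|\bar g_k^Tw_k+w_k^TB_kt_k+\tfrac12w_k^TB_kw_k|\le C(1+Z_k)n_k.$$

By the standard Cauchy decrease bound [6], $q_k(t_k)$ is at most the first term on the right of (4). Since $\|v_k\|\ge h_k/\|G_k\|$, the second term has absolute value at most $\kappa_c\|w_k\|/2\le Cn_k$. Hence, for a suitable $C_0$, (4) holds whenever $\mu\ge C_0(1+Z_k)$. If $\mu_k>\mu_{k-1}$, the value $\mu_k/\rho$ was rejected, which proves (v). ■

The next lemma uses the reliability parameter as in [9, 14, 15]. Dividing the merit function by its parameter is also a standard device; see, e.g., [11].

**Lemma 6** *Let $b=2\eta/(3(\gamma-\gamma^{-1}))$. Then*

$$b\epsilon_{k+1}\le b\epsilon_k/\gamma+\tfrac{2\eta}3D_k,\tag{10}$$

$$\mathbb E\big[f_{k+1}+\mu_kh_{k+1}+b\epsilon_{k+1}+\tfrac\eta{12}D_k\,\big|\,\mathcal F_{k-1/2}\big]\le f_k+\mu_kh_k+b\epsilon_k,\tag{11}$$

*and $\mathbb E\sum_kD_k/\mu_k<\infty$.*

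**Proof** The parameter $\epsilon_k$ increases only if $\epsilon_k\le D_k$, which gives (10). Let $e_k$ be the sum of the two absolute errors in Step 3. On $\mathcal S_k\cap\mathcal B_k$, Lemma 5(iv) gives $e_k\le2\kappa_f\Delta_k^2\le\eta D_k/4$. Therefore

$$f_{k+1}+\mu_kh_{k+1}\le f_k+\mu_kh_k-\tfrac{3\eta}4D_k+e_k\mathbf 1_{\mathcal B_k^c}.$$

By the Cauchy–Schwarz inequality and (6), the last term has conditional mean at most $2\sqrt{1-p_f}\,\epsilon_k\le b(1-\gamma^{-1})\epsilon_k$. Adding (10) proves (11).

Now divide (11) by $\mu_k\ge\mu_{k-1}$. The expectation of the nonnegative quantity $(f_k+b\epsilon_k)/\mu_{k-1}+h_k$ then decreases by at least $\frac\eta{12}\mathbb E[D_k/\mu_k]$ in each iteration, which proves the last claim. ■

For the rest of this subsection, assume the hypotheses of Theorem 3(a). Lemma 5(v) and Assumption 2 give a bounded deterministic function $\delta_1$, vanishing at infinity, such that

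$$\mathbb E_k[\mu_k-\mu_{k-1}]\le\rho C_0\,\mathbb E_k\big[(1+Z_k)\mathbf 1_{\{C_0(1+Z_k)>\mu_{k-1}\}}\big]\le\delta_1(\mu_{k-1}).\tag{12}$$

By Markov's inequality, we can fix $\kappa_B$ and $p$ such that $\mathcal G_k=\mathcal A_k\cap\{\|B_k\|\le\kappa_B\}$ satisfies

$$\mathbb P_k(\mathcal G_k)\ge p>\frac\gamma{\gamma+1},\qquad\mathbb P_k(\mathcal G_k\cap\mathcal B_k)\ge pp_f>\frac12.$$

The bound on $p$ is equivalent to $\lambda:=p/\gamma+(1-p)\gamma<1$. Conditions linking the update factor to the failure probability are used in [13] to control small stepsizes; here this one controls large radii. Set

$$\Lambda=\max\Big\{1,\kappa_g,\frac{L_r+1}{1-\lambda}\Big\},\qquad\mu_*=\max\Big\{C_0(1+\kappa_g\Delta_{\max}+\kappa_B),\frac{\kappa_{\nabla f}}{\sqrt{\kappa_{1,G}}}\Big\},$$

and define the $\mathcal F_{k-1}$-measurable quantities

$$Q_k=r_k+\Lambda\Delta_k,\qquad X_k=Q_k\Delta_k,\qquad\tau_k=\Delta_k/Q_k,$$

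$$s_k=\mu_{k-1}\tau_k,\qquad\nu_k=\mu_{k-1}-\mu_*,\qquad\pi_k=\mathbb P_k(\mathcal G_k\cap\mathcal S_k).$$

Note that $Q_k\le C$, $\tau_k\le1$, and $\Delta_k^2\le X_k=\tau_kQ_k^2$.

**Lemma 7** *(i) On $\mathcal G_k$, $n_k\ge\kappa h_k\tau_k$. On $\mathcal G_k\cap\mathcal S_k$, $D_k\ge\kappa X_k$.*

*(ii) On $\mathcal G_k\cap\{\nu_k\ge0\}$, $\nu_kn_k\le-\mathrm{Pred}_k\le(\nu_k+2\mu_*)n_k+CX_k$.*

*(iii) There is $\kappa_s>0$ such that $\mathcal G_k\cap\mathcal B_k$ implies $\mathcal S_k$ in each of two cases: when $s_k\le\kappa_s$; and when $\nu_k\ge\mu_*$ and $\tau_k\le\kappa_s\min\{1,h_k/Q_k^2\}$.*

**Proof** On $\mathcal G_k$ we have $Q_k-2\Lambda\Delta_k\le\bar r_k\le Q_k$. If the second test in (5) also holds, then $Q_k\le(1+2\Lambda/\eta)\bar r_k$. Thus (i) follows from Lemma 5(i) and (iv).

On $\mathcal G_k$ we also have $C_0(1+Z_k)\le\mu_*$ and $-CX_k\le q_k(t_k)\le0$. If $\nu_k\ge0$, Lemma 5(v) gives $\mu_k=\mu_{k-1}$, and then (ii).

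In both cases of (iii), $\tau_k\le C\kappa_s$. For small $\kappa_s$, it follows that $\bar r_k\ge Q_k/2$ and that the second test in (5) holds. Since $\mu_k\le\max\{\mu_{k-1},\rho\mu_*\}$, Lemma 5(iii) gives $\mathrm{Ared}_k-\mathrm{Pred}_k\le C\mu_{k-1}\Delta_k^2$. In the first case, $-\mathrm{Pred}_k\ge\kappa X_k$ by Lemma 5(iv). In the second, $-\mathrm{Pred}_k\ge\kappa\mu_{k-1}h_k\tau_k$ by (i) and (ii). Either bound is at least $(\kappa/\kappa_s)\mu_{k-1}\Delta_k^2$, so the first test in (5) holds for small $\kappa_s$. ■

Since $pp_f>1/2$, we can fix $\alpha\in(0,1)$ with $\lambda_\alpha:=pp_f\gamma^{-\alpha}+(1-pp_f)\gamma^\alpha<1$. For $a\in(0,1/4]$, define

$$\psi_k=f_k+\mu_*h_k,\quad u_k=\min\{h_k,h_k^{1-a}Q_k^{2a}\},\quad H_k=u_k+Q_k^2/\mu_{k-1},\quad\Psi_k=H_ks_k^{-\alpha}.$$

**Lemma 8** *For all $k$,*

$$Q_{k+1}\le(1+C\tau_k)Q_k,\quad u_{k+1}\le(1+C\tau_k)u_k+C\Delta_k^2,\quad\psi_{k+1}\le\psi_k+CX_k.\tag{13}$$

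*Furthermore, for a constant $C_1>0$,*

$$\mathbb E_k[Q_{k+1}]\le(1-\tau_k+\gamma\Lambda\pi_k\tau_k)Q_k,\tag{14}$$

$$\mathbb E_k[X_{k+1}]\le\lambda X_k+C\,\mathbb E_k[\min\{D_k,1\}],\tag{15}$$

$$\mathbb E_k[u_{k+1}+C_1h_{k+1}]\le u_k+C_1h_k-2au_k\tau_k+CX_k,\tag{16}$$

$$\mathbb E_k[\Psi_{k+1}]\le\Psi_k-\kappa H_k+C(X_k+u_k\min\{1,s_k\}).\tag{17}$$

**Proof** The bound on $Q_{k+1}$ follows from Lemma 5(ii). The function $h\mapsto\min\{h,h^{1-a}Q^{2a}\}$ is nondecreasing and 1-Lipschitz, so

$$u_{k+1}\le\min\{h_k,h_k^{1-a}Q_{k+1}^{2a}\}+C\Delta_k^2.\tag{18}$$

This gives the second bound in (13). The third follows from Taylor's theorem, Lemma 5(ii), $|\nabla f_k^Tt_k|\le r_k\Delta_k$, and $|\nabla f_k^Tw_k|\le\mu_*n_k$.

The radius satisfies $\Delta_{k+1}\le(\gamma^{-1}\mathbf 1_{\mathcal G_k}+\gamma\mathbf 1_{\mathcal G_k^c}+\gamma\mathbf 1_{\mathcal G_k\cap\mathcal S_k})\Delta_k$. Hence $\mathbb E_k[\Delta_{k+1}]\le(\lambda+\gamma\pi_k)\Delta_k$, and (14) follows from $\Lambda(1-\lambda)\ge L_r+1$. Also $X_{k+1}\le Q_k\Delta_{k+1}+C\Delta_k^2\mathbf 1_{\mathcal S_k}$, so

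$$\mathbb E_k[X_{k+1}]\le\lambda X_k+C\,\mathbb E_k[X_k\mathbf 1_{\mathcal G_k\cap\mathcal S_k}+\Delta_k^2\mathbf 1_{\mathcal S_k}].$$

The last integrand is bounded, and it is at most $CD_k$ by Lemmas 5(iv) and 7(i). This proves (15).

If $h_k\le Q_k^2$, then $u_k=h_k$ and $u_k\tau_k\le X_k$, and (18) gives $u_{k+1}\le u_k+C\Delta_k^2$. Otherwise, (18) gives $u_{k+1}\le u_k(Q_{k+1}/Q_k)^{2a}+C\Delta_k^2$, to which we apply $z^{2a}\le1+2a(z-1)$ and (14). In both cases,

$$\mathbb E_k[u_{k+1}]\le u_k-2au_k\tau_k+C\pi_kh_k\tau_k+CX_k.$$

Lemmas 5(ii) and 7(i) give $\mathbb E_k[h_{k+1}]\le h_k-\kappa\pi_kh_k\tau_k+CX_k$. Adding a large multiple of this inequality proves (16).

Finally, (13) and $\mu_k\ge\mu_{k-1}$ give

$$\Psi_{k+1}\le(1+C\tau_k)(H_k+C\Delta_k^2)\,s_k^{-\alpha}(\Delta_k/\Delta_{k+1})^\alpha.$$

Fix a small $s_*\le\min\{1,\kappa_s\}$. If $s_k\le s_*$, then $\tau_k\le Cs_*$, $\Delta_k^2\le s_*H_k$, and $\gamma\Delta_k\le\Delta_{\max}$. By Lemma 7(iii), $\Delta_{k+1}=\gamma\Delta_k$ with conditional probability at least $pp_f$. For small enough $s_*$, this yields

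$$\mathbb E_k[\Psi_{k+1}]\le(1+Cs_*)\lambda_\alpha\Psi_k\le(1-\kappa)\Psi_k\le\Psi_k-\kappa H_k.$$

If $s_k>s_*$, then $\Psi_{k+1}\le C(H_k+X_k)$, and $H_k=u_k+X_k/s_k\le C(X_k+u_k\min\{1,s_k\})$. Thus (17) holds in both cases. ■

We now turn to the potential (9). For $\nu_k>0$, write $Y_k=\nu_kh_k+b\epsilon_k$ and $T_k=Y_k^{1-a}(\Gamma\nu_kQ_k^2)^a$, so that $\Phi_k=\psi_k+\min\{Y_k,T_k\}+\kappa_XX_k\ge0$.

**Lemma 9** *For every sufficiently small $a>0$, there are constants $\Gamma\ge1$ and $M,\kappa_X,\kappa',C'>0$ such that, on $\{\nu_k\ge M\}$,*

$$\mathbb E_k[\Phi_{k+1}]\le\Phi_k-\kappa'(X_k+u_k\min\{1,s_k\})+C'\delta_1(\mu_{k-1})u_k.\tag{19}$$

**Proof** Take $M\ge\max\{1,8\mu_*\}$, so that $\nu_k\ge\mu_{k-1}/2$. Choose $\kappa_X\le1$ so that $\kappa_X$ times the constant in (15) is at most $\eta/24$. We abbreviate $\delta_1=\delta_1(\mu_{k-1})$.

**Case 1: $Y_k\le\Gamma\nu_kQ_k^2$.** Here the minimum in $\Phi_k$ is $Y_k$. Also $h_k\le\Gamma Q_k^2$, which implies $h_k\le\Gamma u_k$. Since $\psi_k+Y_k=f_k+\mu_{k-1}h_k+b\epsilon_k$, inequalities (11), (12), and (15) give

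$$\mathbb E_k[\Phi_{k+1}]\le\Phi_k-\tfrac\eta{24}\mathbb E_k[D_k]-\kappa_X(1-\lambda)X_k+\Gamma\delta_1u_k.$$

If $\tau_k\le\kappa_s\min\{1,h_k/Q_k^2\}$, then Lemma 7 gives $\mathbb E_k[D_k]\ge\kappa\nu_kh_k\tau_k\ge\kappa u_ks_k/2$. Otherwise, $X_k>\kappa_s\min\{Q_k^2,h_k\}\ge\kappa_su_k/\Gamma$. Either alternative implies (19).

**Case 2: $Y_k>\Gamma\nu_kQ_k^2$.** Here the minimum is $T_k$, and

$$\nu_kX_k\le\tau_kY_k/\Gamma,\qquad\nu_kX_k\le\tau_kT_k,\qquad\nu_ku_k\le T_k.\tag{20}$$

We first hold the merit parameter at its old value. Put

$$\omega=\frac{b\epsilon_k}{Y_k},\qquad y=\frac{\nu_kh_{k+1}+b\epsilon_{k+1}}{Y_k},\qquad z=\frac{Q_{k+1}}{Q_k}.$$

Lemma 5(ii), (20), and $\epsilon_{k+1}\le\gamma\epsilon_k$ always give

$$y\le1+(\gamma-1)\omega+C\tau_k/\Gamma.\tag{21}$$

On $\mathcal G_k$, Lemma 7(ii) gives $D_k\le\frac54\nu_kn_k\mathbf 1_{\mathcal S_k}+CX_k$. By (10), it follows that $b\epsilon_{k+1}\le b\epsilon_k/\gamma+\frac56\nu_kn_k\mathbf 1_{\mathcal S_k}+CX_k$. The decrease of $\nu_kh_k$ in Lemma 5(ii) exceeds the middle term by $\frac16\nu_kn_k\mathbf 1_{\mathcal S_k}$. Hence, by Lemma 7(i) and (20),

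$$y\le1+(\gamma^{-1}-1)\omega-\kappa(1-\omega)\tau_k\mathbf 1_{\mathcal S_k}+C\tau_k/\Gamma\qquad\text{on }\mathcal G_k.$$

Combining this with (21) on $\mathcal G_k^c$, and using $\pi_k\tau_k\le1$, we find a constant $\kappa_0>0$ with

$$\mathbb E_k[y]\le1-(1-\lambda)\omega-\kappa(1-\omega)\pi_k\tau_k+C\tau_k/\Gamma\le1-\kappa_0(\omega+\pi_k\tau_k)+C\tau_k/\Gamma.$$

The weighted arithmetic–geometric mean inequality gives $y^{1-a}z^{2a}\le y^a((1-2a)y+2az)$. We bound $y^a$ by (21), and then use (14), $1-2a\ge1/2$, and $1+t\le e^t$. This yields

$$\mathbb E_k[y^{1-a}z^{2a}]\le\exp\Big(a\gamma\omega-\tfrac{\kappa_0}2(\omega+\pi_k\tau_k)-2a\tau_k+2a\gamma\Lambda\pi_k\tau_k+C\tau_k/\Gamma\Big).$$

Let $a\le\kappa_0/(4\gamma\Lambda)$, and then choose $\Gamma$ with $C/\Gamma\le a$. The right side is now at most $e^{-a(\omega+\tau_k)}\le1-\frac a2(\omega+\tau_k)$.

Next we account for the merit update. We have $T_{k+1}\le(\nu_{k+1}/\nu_k)y^{1-a}z^{2a}T_k$, and $y,z\le C$. By (12),

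$$\mathbb E_k[T_{k+1}]\le T_k-\tfrac a2(\omega+\tau_k)T_k+C\delta_1T_k/\nu_k.$$

If $\omega\ge1/2$, the last term is at most $\frac a2\omega T_k$ for large $M$. If $\omega<1/2$, then $Y_k\le2\nu_kh_k$, so $T_k=\min\{Y_k,T_k\}\le2\Gamma\nu_ku_k$, and the last term is at most $C\Gamma\delta_1u_k$.

By (13), the other terms of $\Phi_k$ increase by at most $CX_k$. By (20), $\frac a2\tau_kT_k\ge\frac a4MX_k+\frac a8u_ks_k$. Taking $M$ large proves (19). ■

### A.2. Proof of Theorem 3

**Proof of (a)** Fix a small $a>0$; constants may now depend on it. Add a small multiple $\kappa''$ of (17) to (19). Since $u_k\le H_k$ and $\delta_1$ vanishes at infinity, we can enlarge $M$ so that

$$\mathbb E_k[\Phi_{k+1}+\kappa''\Psi_{k+1}]\le\Phi_k+\kappa''\Psi_k-\kappa(X_k+H_k)\qquad\text{on }\{\nu_k\ge M\}.\tag{22}$$

Let $N\le\infty$ be the first $k$ with $\nu_k\ge M$. Then $\{k<N\}\in\mathcal F_{k-1}$, and (22) applies to all $k\ge N$.

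For $k<N$ we have $\mu_{k-1}\le M+\mu_*$, and hence $s_k\le C\tau_k$. Lemma 6 gives $\mathbb E\sum_{k<N-1}D_k<\infty$, and therefore $\mathbb E\sum_{k<N}\min\{D_k,1\}<\infty$. Summing (15), (16), and (17) over $k<N$, in this order, we obtain

$$\mathbb E\sum_{k<N}(X_k+u_k\tau_k+H_k)<\infty,\qquad\mathbb E[\Psi_N\mathbf 1_{\{N<\infty\}}]<\infty.\tag{23}$$

We next show that $\Phi_N\mathbf 1_{\{N<\infty\}}$ is integrable. On $\{N<\infty\}$, the Lipschitz property used in (18) gives $\min\{Y_N,T_N\}\le\Gamma\nu_Nu_N+b\epsilon_N$. By (13) and the update rules,

$$\psi_N\le\psi_0+C\sum_{k<N}X_k,\qquad\epsilon_N\le\gamma\epsilon_0+\gamma^2\sum_{k<N-1}D_k,$$

$$\nu_Nu_N\le C+C\sum_{k<N}(\mu_k-\mu_{k-1})(u_k+X_k).$$

The three right sides are integrable, the last by (12) and (23). Since $X_N$ is bounded, the claim follows. We may therefore sum (22) over $k\ge N$, which together with (23) gives

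$$\mathbb E\sum_{k=0}^\infty(X_k+H_k)<\infty.\tag{24}$$

Because $h_k\le r_k\le Q_k$ and $h_k\le\kappa_c$, we have $H_k\ge\kappa h_k^{1+a}+r_k^2/\mu_{k-1}$. This proves (7) for small $a$, and hence for all $a>0$.

By Lemma 5(v), for $t\ge1$,

$$\mathbb E[\mu_{K-1}]\le C\big(1+\mathbb E\max_{k<K}Z_k\big)\le C(t+K\delta(t)).$$

Moreover, $\sum_{k<K}r_k\le(K\mu_{K-1})^{1/2}(\sum_kr_k^2/\mu_{k-1})^{1/2}$. Taking expectations and applying the Cauchy–Schwarz inequality proves (8).

Finally, Lemma 5(ii) gives $|r_{k+1}^2-r_k^2|\le CX_k$. By (24), the bounded sequence $r_k$ converges almost surely. The right side of (8) tends to zero, so the limit has mean zero and vanishes almost surely. ■

**Proof of (b)** We follow the random walk argument of [1, 5, 9]. Fix an integer $M$ and work on the event $\{\sup_k(\mu_k+\|B_k\|)\le M\}$. There $\sum D_k<\infty$ by Lemma 6. Since $\Delta_{k+1}^2\le\Delta_k^2/\gamma^2+CD_k$, also $\sum\Delta_k^2<\infty$.

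By Lemma 5(iii) and (iv), there is a deterministic $\kappa_M>0$ such that $\mathcal A_k\cap\mathcal B_k\cap\{\Delta_k\le\kappa_Mr_k\}$ implies success and $D_k\ge\kappa r_k\Delta_k$. As $\mathbb P_k(\mathcal A_k\cap\mathcal B_k)\ge1/2$, Lévy's lemma gives $\sum r_k\Delta_k\mathbf 1_{\{\Delta_k\le\kappa_Mr_k\}}<\infty$. For the remaining indices, $r_k\Delta_k\le\Delta_k^2/\kappa_M$. Thus $\sum|r_{k+1}^2-r_k^2|<\infty$, and $r_k$ converges.

If the limit is positive, then eventually $\log_\gamma(\Delta_{k+1}/\Delta_k)\ge2\cdot\mathbf 1_{\mathcal A_k\cap\mathcal B_k}-1$. The partial sums of the right side form a submartingale with increments $\pm1$, and such a process has limit superior $+\infty$ almost surely [5, Theorem 4.4]. This contradicts $\Delta_k\to0$. ■

## Appendix B. Behavior with a divergent merit parameter

Both examples use polar coordinates $(R,\theta)$ in the first two variables, with radial unit vector $e_R$. The constraint is $c=\ell(R-1)$ for $R\ge1/2$, extended smoothly, where $0<\ell<\eta$. We start with $R_0>1$ and take $t_k=0$ when $P_k\bar g_k=0$. We keep the symbols $r_k,\bar r_k,h_k$; other symbols are defined anew.

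Here $\bar\gamma_k=\min\{1,\ell\Delta_k/\bar r_k\}$, so $\bar\gamma_k\le\ell/\eta$ on successful iterations. If $t^\theta_k$ is the angular component of $t_k$ and $\hat R_k=1+(1-\bar\gamma_k)(R_k-1)$, a successful iteration gives

$$R_{k+1}^2=\hat R_k^2+(t_k^\theta)^2,\qquad\theta_{k+1}=\theta_k+\arctan(t_k^\theta/\hat R_k).\tag{25}$$

In particular, $R_k>1$ for all $k$. For a *radial* estimate $\bar g_k=-Ne_R$, we have $t_k=0$ and $\mathrm{Pred}_k=(N-\ell\mu_k)\|w_k\|$, so (4) reads

$$\ell\mu_k\ge N+\kappa_{fcd}h_k/2.\tag{26}$$

### B.1. Proof of Theorem 4(a)

**Construction.** Let $A=3/\eta$, $f(x)=-\varepsilon x^{(1)}$, and $\ell=\varepsilon A$, where $x^{(1)}$ is the first coordinate and $\varepsilon>0$ satisfies $\ell/\eta\le1-\rho^{-1/2}$. Choose, in this order:

- $q\in(1/(2\gamma),1-p_g)$ and an integer $J$ with $\chi:=\sum_{j=1}^J(q\gamma)^j>1$;
- $\beta_0\in(0,1)$ with $(1-\eta)A/(2\beta_0)\ge2A\rho\gamma^J+3$;
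- a large $\sigma$, and $\mu_{-1}\ge\sigma$ with $q+3\sigma/\mu_{-1}\le1-p_g$.

Define

$$\tau_k=\frac{\Delta_k}{\sin\theta_k},\qquad s_k=\mu_{k-1}\tau_k,\qquad y_k=\frac{\mu_{k-1}A(R_k-1)}{\sin^2\theta_k},$$

and start from $\theta_0=\pi/4$ and $s_0=y_0=1$. With independent $\xi_k$ uniform on $[0,1]$, the estimate is

- *reversed*, $\bar g_k=-\beta_0\nabla f_k$, if $\xi_k\le q$ and $\theta_k\le\pi/4$;
- *radial*, $\bar g_k=-\ell\mu_{k-1}e_R$, if $y_k<1$, $s_k\le3$, and $\xi_k>1-\sigma\tau_k$;
- *exact* otherwise.

A radial estimate has conditional probability at most $3\sigma/\mu_{k-1}$. Hence Step 1 holds and $\mathbb E_k[Z_k]$ is uniformly bounded.

**One iteration.** For large $\sigma$, we show by induction that

$$0<\theta_k\le\pi/3,\qquad0<y_k\le\rho,\qquad s_k\le6\gamma\rho/\beta_0.\tag{27}$$

These bounds imply Assumption 1 on a ball, and they show that the cap $\Delta_{\max}$ is never reached. Below, $\mathcal O$ denotes a term bounded in absolute value by $C/\mu_{k-1}$. All constants $C,\kappa$ are independent of $\sigma$ and $\mu_{-1}$.

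In a radial iteration, (26) gives $\mu_k=\rho\mu_{k-1}$. The angle is unchanged, $\sqrt\rho\,y_k\le y_{k+1}\le\rho y_k$, and $s_{k+1}\le3\gamma\rho$. Thus (27) is preserved.

Otherwise $\bar g_k=\beta\nabla f_k$ with $\beta\in\{1,-\beta_0\}$, and $\mu_k=\mu_{k-1}$ by Lemma 5(v). By (27), both $\tau_k$ and $h_k/\sin\theta_k$ are $\mathcal O$. Hence the second test in (5) holds, $\tilde\Delta_k=\Delta_k(1+\mathcal O)$, and $\bar\gamma_k=A\tau_k(1+\mathcal O)/|\beta|$. Expanding (25) gives

$$\frac{\mathrm{Pred}_k}{\varepsilon\Delta_k\sin\theta_k}=-|\beta|-\frac{Ay_k}{|\beta|}+\mathcal O,\qquad\frac{\mathrm{Ared}_k}{\varepsilon\Delta_k\sin\theta_k}=-\operatorname{sgn}\beta-\frac{Ay_k}{|\beta|}+\frac{As_k}2+\mathcal O.$$

The iteration is therefore successful exactly when

$$As_k/2\le\operatorname{sgn}\beta-\eta|\beta|+(1-\eta)Ay_k/|\beta|+\mathcal O.\tag{28}$$

In that case $s_k\le1+2y_k/|\beta|$, and

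$$\log\sin\theta_{k+1}=\log\sin\theta_k-\tau_k(\operatorname{sgn}\beta\,\cos\theta_k+\mathcal O),\tag{29}$$

$$y_{k+1}=y_k+\tau_k\big(As_k/2-Ay_k/|\beta|+2y_k\operatorname{sgn}\beta\,\cos\theta_k+\mathcal O\big).$$

By (28) and $\eta A=3$, the last bracket is negative if $y_k\ge1$. If $y_k<1$, then $y_{k+1}\le1+\mathcal O\le\rho$. Also $s_{k+1}\le2\gamma s_k\le6\gamma\rho/\beta_0$. The angle changes by at most $\tau_k\sin\theta_k$ and increases only when $\theta_k\le\pi/4$. An unsuccessful iteration only decreases $s_k$, so (27) is proved. We also note that $y_{k+1}\ge(1-C\tau_k)y_k$ in every non-radial iteration, by (25) and (29).

**Non-convergence.** Work on the event $\{\theta_k\to0\}$, which contains $\{r_k\to0\}$. By (29), $L_K:=\sum_{k<K}\tau_k\to\infty$. Let $L_K^+$ and $L_K^-$ be the parts of this sum from successful exact and successful reversed iterations, respectively. Write $\gtrsim$ for an inequality that holds up to an additive error $CL_K/\sigma+o(L_K)$. Then (29) gives

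$$\log\sin\theta_K\gtrsim L_K^--L_K^+.\tag{30}$$

Each radial iteration has $\tau_k\le3/\mu_{k-1}$ and multiplies the merit parameter by $\rho$, so these iterations contribute a bounded amount to $L_K$. Summing $\tau_{k+1}-\tau_k\le-(1-\gamma^{-1})\tau_k+2\gamma\tau_k\mathbf 1_{\mathcal S_k}$ therefore gives

$$L_K^-+L_K^+\gtrsim\kappa L_K.\tag{31}$$

The quantity $\log y_k$ is at most $\log\rho$. It gains at least $\frac12\log\rho$ in a radial iteration and loses at most $C\tau_k$ in any other. Thus at most $C(1+L_K)$ of the first $K$ iterations are radial. By Lévy's lemma,

$$\sum_{k<K}\tau_k\mathbf 1_{\{y_k<1,\,s_k\le3\}}\le CL_K/\sigma+o(L_K).$$

A successful exact iteration with $y_k<1$ has $s_k\le3$. Hence $\sum_{k<K}a_k\gtrsim L_K^+$, where $a_k=\tau_k$ if iteration $k$ is exact and successful with $y_k\ge1$, and $a_k=0$ otherwise.

Suppose that $k$ is large, $a_k>0$, and $\xi_{k+1},\dots,\xi_{k+j}\le q$ for some $j\le J$. These $j$ iterations are reversed. Inductively, they have $y\ge1/2$ and $s\le4\rho\gamma^J$, so they all succeed by (28) and the choice of $\beta_0$. In particular, $\tau_{k+j}=\gamma^j\tau_k(1+\mathcal O)$. Runs that follow different exact iterations are disjoint. Applying Lévy's lemma $j$ times to the $j$-th inner sum below, we obtain

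$$L_K^-\gtrsim\sum_{j=1}^J\gamma^j\sum_{k<K}a_k\mathbf 1_{\{\xi_{k+1},\dots,\xi_{k+j}\le q\}}\gtrsim\chi\sum_{k<K}a_k\gtrsim\chi L_K^+.$$

Together with (30) and (31), this gives $\log\sin\theta_K\gtrsim\frac{\chi-1}{\chi+1}\kappa L_K$. For large $\sigma$ it follows that $\log\sin\theta_K\to+\infty$, which is impossible. Hence $\mathbb P(r_k\to0)=0$. ■

### B.2. Proof of Theorem 4(b)

**Construction.** Use cylindrical coordinates $(R,\theta,z)$ on $\mathbb R^3$, and let $\ell=\eta/2$. Fix a smooth $\varphi$ supported in $[1,4]$ with $\varphi=1$ on $[2,3]$. Fix a smooth nondecreasing $\chi$ that vanishes on $(-\infty,0]$, is constant on $[5,\infty)$, and has $\chi'=1$ on $[1,4]$. For a finite or infinite sequence with $\zeta_1\ge6$ and $\zeta_{j+1}\ge\zeta_j+6$, set

$$f=-\cos\theta-\arctan z+\sum_j\big(\varphi(z-\zeta_j)\sin\theta-2^{-j}\chi(z-\zeta_j)\big)\tag{32}$$

for $R\ge1/2$, with a fixed smooth cutoff near the axis. These functions and their first two derivatives are bounded uniformly over all such sequences.

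Choose $q\in(1/(\gamma+1),1-p_g)$. Since $q\gamma+(1-q)/\gamma>1$, there is $\alpha\in(0,1)$ with $\lambda_+:=q\gamma^\alpha+(1-q)\gamma^{-\alpha}>1$. Independently in each iteration, the estimate is

- *exact*, with probability $p_g$;
- *axial*, $\bar g_k=(0,0,\partial_zf_k)$, with probability $q$;
- *radial*, $\bar g_k=-N_ke_R$, otherwise.

Then $Z_k\le C+|N_k|$, and $\mu_k\to\infty$ almost surely by (26). We use the same random choices for all objectives (32).

Because function values are exact, $W_k=(f_k-f_{\inf})/\mu_{k-1}+h_k$ is nonincreasing, where $f_{\inf}$ is a common lower bound for the objectives. Thus Assumption 1 holds with $\Omega=\mathbb R^3$. If $W_0\le\ell$, then $R_k\le2$, and (25) gives $(t_k^\theta)^2\le3h_{k+1}/\ell$ on successful iterations. Hence

$$|\theta_{k+1}-\theta_k|\le\min\{\Delta_k,\omega_k\},\qquad\omega_k:=\sqrt{3W_k/\ell}.\tag{33}$$

Start from $\theta_0=z_0=0$, with $R_0-1$ and $1/\mu_{-1}$ so small that $\omega_0\le1/4$.

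Let $I_j=[\zeta_j+1,\zeta_j+4]$. If $z_k$ lies outside all $I_j$ and $|\theta_k|\le1/4$, then $\partial_\theta f=\sin\theta_k$ and $\partial_zf\le-1/(1+z_k^2)$. In that case

$$z_{k+1}\ge z_k,\qquad|\theta_{k+1}|\le\max\{|\theta_k|,\omega_k\}.\tag{34}$$

Suppose, for a contradiction, that $r_k\to0$ almost surely for every objective (32).

**Crossing one interval.** Put $\vartheta_j=\min\{1/4,\,2^{-j-1}/\|\varphi'\|_\infty\}$. We claim that there is $\omega^{(j)}>0$, independent of the sequence $(\zeta_i)$, with the following property. If the run first enters $I_j$ at time $t$ with $|\theta_t|,\omega_t\le\omega^{(j)}$, then with conditional probability at least $1-2^{-j-2}$ it passes beyond $I_j$ while keeping $|\theta|\le\vartheta_j$.

Let $t'$ be the first $k\ge t$ with $z_k>\zeta_j+4$ or $|\theta_k|>\vartheta_j$. For $t\le k<t'$, we have $z_k\in I_j$ and $\partial_zf_k\le-2^{-j-1}$. Since $r_k\to0$, the time $t'$ is finite. Let $C_j$ denote constants independent of $(\zeta_i)$ and $\omega^{(j)}$.

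In an axial iteration, the linearization of $c$ is exact along the step and $\bar g_k^T\Delta x_k=\nabla f_k^T\Delta x_k$. Thus $\mathrm{Ared}_k-\mathrm{Pred}_k\le C\Delta_k^2$, whatever the value of $\mu_k$. By Lemma 5(iv), there is $\Delta^{(j)}\in(0,1/\gamma]$, independent of $(\zeta_i)$ and $\omega^{(j)}$, such that every axial iteration in $[t,t')$ with $\Delta_k\le\Delta^{(j)}$ succeeds. Consequently,

$$\mathbb E_k[\Delta_{k+1}^\alpha]\ge\lambda_+\Delta_k^\alpha\qquad\text{if }t\le k<t'\text{ and }\Delta_k\le\Delta^{(j)}.\tag{35}$$

A successful exact or axial iteration in $[t,t')$ increases $z$ by $\Delta_k|\partial_zf_k|/\bar r_k\ge\Delta_k/C_j$. A radial iteration succeeds only if $\eta\Delta_k\le h_k$, which forces $\Delta_k\le\Delta^{(j)}/\gamma$ when $\omega^{(j)}$ is small. So at most $C_j$ successful iterations in $[t,t')$ have $\Delta_k>\Delta^{(j)}/\gamma$. Any iteration with $\Delta_k>\Delta^{(j)}$ occurs within $1+\log_\gamma(1/\Delta^{(j)})$ steps after one of these, or after $t$. There are therefore at most $C_j$ such iterations.

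Summing (35) and using $\Delta_k\le1$ now gives $\mathbb E_t\sum_{t\le k<t'}\Delta_k^\alpha\le C_j$. By (33),

$$\mathbb E_t\sum_{t\le k<t'}|\theta_{k+1}-\theta_k|\le C_j(\omega^{(j)})^{1-\alpha}.$$

For small enough $\omega^{(j)}\le\vartheta_j/2$, Markov's inequality proves the claim.

**Placing the intervals.** Let $\mathcal E_j$ be the event that the run passes beyond $I_j$ and has $|\theta_k|\le1/4$ up to and including the first time it does so. Let $\mathcal E_0$ be the whole space. Steps have length at most one, so $\mathcal E_j$ depends on the sequence only through $\zeta_1,\dots,\zeta_j$.

Suppose that $\zeta_1,\dots,\zeta_{j-1}$ are chosen, and consider the objective with these terms only. On $\mathcal E_{j-1}$, (34) and $r_k\to0$ force $z_k\to\infty$, $\theta_k\to0$, and $h_k\to0$. Since $\mu_k\to\infty$, also $\omega_k\to0$. We can thus choose $\zeta_j$ so large that, on $\mathcal E_{j-1}$ and outside an event of probability $2^{-j-2}$, the first iterate with $z_k\ge\zeta_j-1$ has $|\theta_k|,\omega_k\le\omega^{(j)}$.

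Adding the $j$-th term to (32) does not change the run up to that iterate. By (34), the two bounds persist until the run enters $I_j$, which it must do because $r_k\to0$. The claim then gives $\mathbb P(\mathcal E_j)\ge\mathbb P(\mathcal E_{j-1})-2^{-j-1}$.

For the resulting infinite sequence, $\mathbb P(\bigcap_j\mathcal E_j)\ge1/2$. On this event, for every $j$ some iterate has $z_k\in[\zeta_j+2,\zeta_j+3]$ and $|\theta_k|\le1/4$. At such an iterate,

$$r_k\ge\frac{\cos\theta_k+\sin\theta_k}{R_k}>\frac13.$$

This contradicts $r_k\to0$. Hence $\mathbb P(r_k\to0)<1$ for some objective of the form (32). ■
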